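\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{Adaptive Methods with Optimal Dimension Dependence for Weakly Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nazari, Tarzanagh and Michailidis gave an $O(d/\sqrt T)$ bound on squared stationarity for adaptive moving-average methods on weakly convex composite problems with coordinatewise bounded stochastic subgradients. This amounts to $O(d^2\varepsilon^{-4})$ oracle calls, while the non-adaptive subgradient method takes $O(d\varepsilon^{-4})$. We determine the optimal number of calls for this class in high dimension, for each fixed $\ell_p$ norm of the subgradient with $2\le p\le\infty$. It is $\Theta(d^{2/p}\varepsilon^{-4})$ for finite $p$ and $\Theta(\varepsilon^{-4}\log d)$ for $p=\infty$. The upper bounds are attained by a single-loop moving-average method with an entropic proximal term. It uses one sample per step and requires neither a bounded domain nor bounded samples. The lower bounds hold for all randomized algorithms that query feasible points. The same upper bounds hold with two function values per step when the sample functions are Lipschitz.
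\end{abstract}

\noindent\textbf{\textit{Keywords---}} Adaptive methods, weak convexity, near-stationarity, dimension dependence, oracle complexity.

\section{Introduction}

Adaptive methods such as \textsc{Adagrad} \cite{dhs}, \textsc{Adam} \cite{kb} and \textsc{AMSGrad} \cite{rkk} treat each coordinate separately, and they are usually analyzed under a bound on each coordinate of the stochastic gradient. Under such a bound the Euclidean size of the noise grows with the dimension $d$. We ask how much of this growth has to appear in the convergence rate when the objective is nonsmooth and weakly convex.

Nazari, Tarzanagh and Michailidis \cite{ntm} studied exponential moving average (EMA) methods in this setting. For their method \textsc{Fema} on a bounded domain, they state the rate $O(d/\sqrt T)$ for the squared gradient of a Moreau envelope. Alacaoglu, Malitsky and Cevher \cite{amc} allowed constant momentum and unbounded constraint sets, with constants polynomial in $d$. The proximal subgradient method (PSG) of Davis and Drusvyatskiy \cite{dd} has the better rate $O(\sqrt{d/T})$. The lower bounds of \cite{acd,lp} establish the exponent of $T$ under Euclidean assumptions.

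A milder dependence on $d$ is known in two situations. For smooth objectives with sub-Gaussian noise, Xie, Bi and Liu \cite{xbl} reach $\ell_\infty$ stationarity with $O(\varepsilon^{-4}\log d)$ samples by using large batches. For weakly convex objectives, Zhang and He \cite{zh} bound a Bregman stationarity measure for mirror descent. Converting that measure into a subgradient bound costs the smoothness constant of the mirror map, which depends on $d$ in the $\ell_1$ geometry. A separate line of work obtains Goldstein-type stationarity from online learning \cite{cmo}, including for \textsc{Adam}-type methods \cite{ac,liu} and for constrained or composite problems \cite{bk,lty}.

When only function values are available, the rate stated in \cite{ntm} for \textsc{Zema} is $O(d^2/\sqrt T)$. Later Euclidean guarantees for nonsmooth problems are also polynomial in $d$ \cite{pk,ks,bk}. Shao and Albayrak \cite{sa} obtained logarithmic dependence for smooth losses.

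\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Setting & Algorithm & Adaptive? & Norm & Oracle calls\\ \hline
First-order & \textsc{Fema} \cite{ntm} & Yes & $\ell_2$ & $O(d^2\varepsilon^{-4})$\\
 & PSG \cite{dd} & No & $\ell_2$ & $O(d\varepsilon^{-4})$\\
 & \textsc{E-Fema} (Corollary \ref{cor:rate}) & Yes & $\ell_p$ & $O(d^{2/p}\varepsilon^{-4})$\\
 & & & $\ell_\infty$ & $O(\varepsilon^{-4}\log d)$\\
 & Any method (Theorem \ref{thm:low}) & & $\ell_p$ & $\Omega(d^{2/p}\varepsilon^{-4})$\\
 & & & $\ell_\infty$ & $\Omega(\varepsilon^{-4}\log d)$\\ \hline
Zeroth-order & \textsc{Zema} \cite{ntm} & Yes & $\ell_2$ & $O(d^4\varepsilon^{-4})$\\
 & \textsc{E-Zema} (Theorem \ref{thm:zo}) & Yes & $\ell_p$ & $O(d^{2/p}\varepsilon^{-4})$\\
 & & & $\ell_\infty$ & $O(\varepsilon^{-4}\log d)$\\ \hline
\end{tabular}
\caption{Cost of $\varepsilon$-near-stationarity for a weakly convex loss plus a convex regularizer. Here $p\in[2,\infty)$ is fixed, and only the dependence on $d$ and $\varepsilon$ is shown.}
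\end{table}

\paragraph{Contributions.} Let $\rho$ be the weak convexity constant and $\Delta$ a bound on the initial gap. Let $\sigma^2$ bound the second moment of each oracle coordinate.
\begin{itemize}
\item[(i)] \textit{An entropic EMA-type method (\textsc{E-Fema}).} We modify \textsc{Fema} and prove that
\[
O\big(\min\{p,2+\log d\}\,d^{2/p}\rho\Delta\sigma^2\varepsilon^{-4}\big)
\]
calls suffice for near-stationarity in $\ell_p$. For $p=2$ this improves the rate $d/\sqrt T$ of \cite{ntm} to $\sqrt{d/T}$ under weaker boundedness assumptions, and it matches PSG. For every $p>2$ it improves, by a polynomial factor in $d$, on all bounds we know for this class.
\item[(ii)] \textit{A zeroth-order version (\textsc{E-Zema}).} The same bounds hold with two function values per step, with $\sigma$ replaced by the Lipschitz constant of the samples.
\item[(iii)] \textit{Matching lower bounds.} For each fixed $p\in[2,\infty]$ and large $d$, the bound in (i) is optimal jointly in $d,\rho,\Delta,\sigma$ and $\varepsilon$. This includes the factor $\log d$ at $p=\infty$. The hard instances have bounded domains and bounded oracles, as assumed in \cite{ntm}.
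\end{itemize}

\paragraph{Outline.} Section \ref{sec:pre} defines the stationarity measures. Section \ref{sec:alg} presents and analyzes the methods. Section \ref{sec:low} proves the lower bound, and Section \ref{sec:con} concludes. Two elementary lemmas are proved in the appendix.

\section{Mathematical preliminaries and notation}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm, and we set $\|u\|_Q^2=\ip{u,Qu}$. Squares, roots and inequalities of vectors are taken coordinatewise. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$. The symbol $\E_t$ denotes expectation given the first $t$ samples.

\subsection{Weak convexity, envelopes and near-stationarity}
A function $\psi$ is $\rho$-weakly convex if $\psi+\frac\rho2\|\cdot\|^2$ is convex. Its Fr\'echet subgradients $w\in\partial\psi(x)$ then satisfy
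\begin{equation}\label{eq:wc}
\psi(y)\ge\psi(x)+\ip{w,y-x}-\tfrac\rho2\|y-x\|^2\qquad\text{for all }y.
\end{equation}
The $(\rho,Q)$-weak convexity assumed in \cite{ntm}, with $Q$ diagonal, reduces to this notion under the rescaling $x\mapsto Q^{1/2}x$. The scaled Moreau envelope is $\psi_{\zeta,Q}(x)=\min_y\{\psi(y)+\|y-x\|_Q^2/(2\zeta)\}$. A small envelope gradient certifies that $x$ is close to a point with a small subgradient. We measure this property directly.

\begin{defn}[near-stationarity]
For $p\in[2,\infty]$, let
\[
S_p(x)=\inf\big\{\max(\rho\|\hat x-x\|,\ \|w\|_p):\ \hat x\in\R^d,\ w\in\partial\psi(\hat x)\big\}.
\]
\end{defn}

The distance to $\hat x$ is Euclidean for every $p$. The next lemma relates $S_p$ to envelopes. Its proof is in the appendix.

\begin{lem}[envelopes and subgradients]\label{lem:env}
Let $\psi$ be proper, closed, bounded below and $\rho$-weakly convex with $\rho>0$, and let $x\in\dom\psi$.
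\begin{itemize}
\item[(i)] We have $S_2(x)\le\|\nabla\psi_{1/(2\rho),I}(x)\|$. For every $Q\succeq I$,
\[
\|\nabla\psi_{1/(2\rho),Q}(x)\|_{Q^{-1}}\le8\sqrt{\lambda_{\max}(Q)}\,S_2(x).
\]
\item[(ii)] Let $R$ be differentiable and $\rho$-strongly convex with minimum $R(0)=0$. Define the envelope gap
\[
\Gamma_R(x)=\psi(x)-\min_y\{\psi(y)+10R(y-x)\}.
\]
Then there is $\hat u$ with $R(\hat u)\le\Gamma_R(x)$ and $-11\nabla R(\hat u)\in\partial\psi(x+\hat u)$.
\end{itemize}
\end{lem}

By (i), $S_2$ is equivalent to the measure of \cite{dd}. It also controls the scaled measures of \cite{ntm,amc}, whose metrics have eigenvalues bounded independently of $d$ and $T$.

\subsection{Review of EMA-type methods}
\textsc{Fema} keeps moving averages $m_t$ and $v_t$ of the stochastic subgradients and of their squares. It forms a nondecreasing diagonal matrix $\widehat V_t$ from $v_t$ and sets
\[
x_{t+1}=\argmin_y\Big\{\ip{m_t,y}+h(y)+\tfrac1{2\alpha_t}\|y-x_t\|^2_{\widehat V_t^{1/2}}\Big\},
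\]
where $h$ is the regularizer. The analysis of a quadratic step pays for the noise in all $d$ coordinates at each iteration. We instead let $v_t$ weight a term that grows like $|u|\log|u|$. The cost of noise in a coordinate is then essentially proportional to the displacement in that coordinate, and the growth of $v_t$ pays for it.

\section{Algorithms and convergence analysis}\label{sec:alg}

We consider the problem $\min_x\psi(x)=f(x)+h(x)$ under two assumptions.

\begin{assum}\label{a1}
The function $f:\R^d\to\R$ is $\rho$-weakly convex with $\rho>0$, and $h$ is proper, closed and convex. The initial point satisfies $\psi(x_0)-\inf\psi\le\Delta$, where $0<\Delta<\infty$.
\end{assum}

\begin{assum}\label{a2}
We can draw i.i.d.\ samples $\xi_1,\xi_2,\dots$ and evaluate a measurable map $G$ with $\E_\xi G(x,\xi)\in\partial f(x)$ for all $x\in\dom h$.
\end{assum}

\subsection{First-order entropic EMA-type method (\textsc{E-Fema})}

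Given $K\ge1$ and a positive vector $r$, define
\[
\phi_i(s)=\int_0^{|s|}\log\big(1+e^Kz/r_i\big)\,dz.
\]
Given also $a\in(0,1)$, a positive vector $B$ and the second-moment average $v_t$, set
\begin{equation}\label{eq:R}
\tau_t=\sqrt{\frac{3av_t}{K}+16a^2B^2},\qquad
\Phi_t(u)=\sum_{i=1}^d\tau_{t,i}\phi_i(u_i),\qquad
R_t(u)=\Phi_t(u)+\frac\rho2\|u\|^2 .
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{E-Fema}}\label{alg}
\KwIn{$x_0\in\dom h$, $T$, $\rho$, $a\in[2/T,1/4]$, $K\ge1$, positive vectors $B,r$}
Set $\beta=1-a$ and $m_0=v_0=0$\;
\For{$t=0,\dots,T-1$}{
$y_t=\argmin_y\{\beta\ip{m_t,y}+(1-\beta^{t+1})h(y)+R_t(y-x_t)\}$\;
$x_{t+1}=\beta x_t+ay_t$\;
Let $g_{t+1}$ be $G(x_{t+1},\xi_{t+1})$ with coordinate $i$ clipped to $[-B_i,B_i]$\;
$m_{t+1}=\beta m_t+ag_{t+1}$ and $v_{t+1}=\beta v_t+ag_{t+1}^2$\;
}
\KwOut{$x_{t^*}$, with $t^*$ drawn independently and uniformly from $\{\lceil T/2\rceil,\dots,T\}$}
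\end{algorithm}

The subproblem for $y_t$ is strongly convex and uses no oracle calls. We assume it is solved exactly. For separable $h$ it splits into $d$ scalar problems.

Several ingredients come from earlier work. The simultaneous averaging of iterates and gradients appears in \cite{grw}, and momentum close to one was analyzed for weakly convex problems in \cite{mj}. Regularizers of the form $\phi_i$ are used in \cite{jc,sa}. Viewing a moving-average step as discounted online learning follows \cite{cmo,ac}. Step 3 below uses the idea of deriving concentration from a regret inequality \cite{rs}.

Write $\kappa=\beta^{-1/2}$. Since $a\le1/4$, we have $1\le\kappa\le1+a$. The following pathwise estimates are proved in the appendix.

\begin{lem}[stability]\label{lem:stab}
For all $i$ and $s$, we have $K|s|\le\phi_i(s)+r_i$. Moreover, $c_t:=\ip{\kappa\tau_{t+1}-\tau_t,r}$ is nonnegative, and for all $u,u'\in\R^d$ and either sign,
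\begin{equation}\label{eq:stab}
\kappa\Phi_{t+1}(u')\pm a\ip{g_{t+1},u'-u}\ge\Phi_t(u)+\ip{\nabla\Phi_t(u),u'-u}-c_t .
\end{equation}
The same inequality holds with $R_t,R_{t+1}$ in place of $\Phi_t,\Phi_{t+1}$.
\end{lem}

\begin{thm}[\textbf{proximal \textsc{E-Fema}}]\label{thm:main}
Suppose Assumptions \ref{a1}--\ref{a2} hold and
\begin{equation}\label{eq:clip}
\E_\xi\big(|G_i(x,\xi)|-B_i\big)_+\le aKB_i\qquad\text{for all $i$ and all $x\in\dom h$}.
\end{equation}
Let $\cE=\max_{0\le t\le T}\E\ip{\tau_t,r}$. Then the output of Algorithm \ref{alg} satisfies
\[
\E\,\Gamma_{R_{t^*}}(x_{t^*})\le\frac{112\Delta}{aT}+372\,\cE .
\]
\end{thm}

\begin{proof}
The vectors $m_t$ and $v_t$ are bounded. Compare $y_t$ with $x_0$ in its subproblem and use an affine minorant of $h$. By induction, $x_t$, $y_t$ and $h(y_t)$ are bounded by deterministic constants, so all expectations below are finite.

Put $u_t=y_t-x_t$ and $\omega_t=1-\beta^t$, so that $\omega_{t+1}=\beta\omega_t+a$. Let $\bar h_0=h(x_0)$ and $\bar h_{t+1}=\beta\bar h_t+ah(y_t)$. Convexity gives $\bar h_t\ge h(x_t)$, and hence
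\[
\Psi_t:=f(x_t)+\bar h_t\ge\psi(x_t).
\]
Let $\gamma_s=\E_{s-1}G(x_s,\xi_s)\in\partial f(x_s)$ and $\bar g_s=\E_{s-1}g_s$. From \eqref{eq:clip}, Lemma \ref{lem:stab} and $\tau_t\ge4aB$, we obtain for all $s,t,u$
\begin{equation}\label{eq:bias}
|\ip{\bar g_s-\gamma_s,u}|\le\sum_iaKB_i|u_i|\le\tfrac14\big(\Phi_t(u)+\ip{\tau_t,r}\big).
\end{equation}
Telescoping gives $\sum_{t<T}\E c_t\le(aT+1)\cE$. Set $\eta_t=\E c_t+a\cE$ and $\Xi=3aT\cE$. Since $aT\ge2$, we have $\sum_{t<T}\eta_t\le\Xi$.

\medskip\noindent\emph{Step 1: a one-step inequality.} For $y\in\dom h$, define
\begin{align*}
L_t(y)&=\ip{m_t,y-x_t}+\omega_t(h(y)-\bar h_t),\\
A_t(y)&=\beta L_t(y)+a(h(y)-\bar h_t),
\end{align*}
and let $P_t=\sup_{y\in\dom h}\{-L_t(y)-\kappa R_t(y-x_t)\}$. Then $P_0=0$, and taking $y=x_t$ shows $P_t\ge0$.

The point $y_t$ minimizes $A_t+R_t(\cdot-x_t)$. With $D_t=-A_t(y_t)$ and $\pi_t=\nabla R_t(u_t)$, optimality gives
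\begin{equation}\label{eq:opt}
A_t(y)\ge-D_t-\ip{\pi_t,y-y_t}.
\end{equation}
Since $A_t(x_t)\le0$, it follows that $\ip{\pi_t,u_t}\le D_t$.

Fix $y$ and put $u'=y-x_{t+1}$, so that $y-y_t=u'-\beta u_t$. The update rules give the identity
\[
L_{t+1}(y)=A_t(y)+aD_t+a\ip{g_{t+1},u'}.
\]
By \eqref{eq:opt} and Lemma \ref{lem:stab} for $R$ with the plus sign,
\begin{align*}
L_{t+1}(y)+\kappa R_{t+1}(u')&\ge-\beta D_t-a\ip{\pi_t,u_t}+R_t(u_t)+a\ip{g_{t+1},u_t}-c_t\\
&\ge-D_t+R_t(u_t)+a\ip{g_{t+1},u_t}-c_t .
\end{align*}
Also, by the definition of $P_t$,
\[
D_t=-\beta L_t(y_t)-(\bar h_{t+1}-\bar h_t)\le\beta P_t+\sqrt\beta R_t(u_t)-(\bar h_{t+1}-\bar h_t).
\]
Taking the infimum over $y$ and using $1-\sqrt\beta\ge a/2$, we get
\begin{equation}\label{eq:one}
P_{t+1}+a\ip{g_{t+1},u_t}+\bar h_{t+1}-\bar h_t\le\beta P_t-\tfrac a2R_t(u_t)+c_t .
\end{equation}

\medskip\noindent\emph{Step 2: descent.} Apply \eqref{eq:wc} to $f$ at the new point $x_{t+1}$. With \eqref{eq:bias} and $a\le1/4$, this gives
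\[
f(x_{t+1})-f(x_t)\le a\ip{\gamma_{t+1},u_t}+\tfrac{\rho a^2}2\|u_t\|^2
\le a\ip{\bar g_{t+1},u_t}+\tfrac a4\big(R_t(u_t)+\ip{\tau_t,r}\big).
\]
The vector $u_t$ is determined by the first $t$ samples. Adding \eqref{eq:one} and taking expectations therefore yields
\begin{equation}\label{eq:desc}
\E[\Psi_{t+1}-\Psi_t]\le\E\big[\beta P_t-P_{t+1}-\tfrac a4R_t(u_t)\big]+\eta_t .
\end{equation}
Summing over $t$ gives
\begin{equation}\label{eq:sum}
a\sum_{t\le T}\E P_t+\frac a4\sum_{t<T}\E R_t(u_t)\le\Delta+\Xi .
\end{equation}

\medskip\noindent\emph{Step 3: the noise in $m_t$.} Let
\[
n_t=\sum_{s=1}^ta\beta^{t-s}(g_s-\bar g_s),\qquad Z_t=\sup_u\{\ip{n_t,u}-\kappa\Phi_t(u)\}\ge0 .
\]
The map $\nabla\Phi_t$ is a bijection of $\R^d$. Choose $u$ with $\nabla\Phi_t(u)=\beta n_t-a\bar g_{t+1}$. This $u$ is determined by the first $t$ samples, and $n_{t+1}=\nabla\Phi_t(u)+ag_{t+1}$. By \eqref{eq:stab} with the minus sign,
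\[
Z_{t+1}\le\ip{n_{t+1},u}-\Phi_t(u)+c_t .
\]
Since $\E_tn_{t+1}=\beta n_t$ and $\beta\kappa\le1$, we obtain $\E Z_{t+1}\le\beta\E Z_t+\E c_t$, with $Z_0=0$. Thus $Z'_t:=Z_t+\ip{\tau_t,r}$ satisfies
\begin{equation}\label{eq:Z}
a\sum_{t=0}^T\E Z'_t\le(2aT+1+a)\cE\le\Xi .
\end{equation}
Put $\bar m_t=\sum_{s=1}^ta\beta^{t-s}\gamma_s$. By \eqref{eq:bias}, $\ip{m_t-\bar m_t,u}\le Z'_t+\frac32\Phi_t(u)$ for every $u$. Hence, simultaneously for all $y\in\dom h$,
\begin{equation}\label{eq:model}
-L_t(y)+\ip{m_t-\bar m_t,y-x_t}\le P_t+Z'_t+3R_t(y-x_t).
\end{equation}

\medskip\noindent\emph{Step 4: from the model to $\psi$.} Define
\[
H_t=\sum_{s=1}^ta\beta^{t-s}\big[f(x_t)-f(x_s)-\ip{\gamma_s,x_t-x_s}\big],\qquad
V_t=\rho\sum_{s=1}^ta\beta^{t-s}\|x_t-x_s\|^2 .
\]
Sum \eqref{eq:wc} for $f$ at the points $x_s$ with weights $a\beta^{t-s}$, and use $\frac12\|y-x_s\|^2\le\|y-x_t\|^2+\|x_t-x_s\|^2$. The result is
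\[
\omega_t\big(f(x_t)-f(y)\big)\le H_t+V_t+\rho\|y-x_t\|^2-\ip{\bar m_t,y-x_t}.
\]
Let $\Theta_t=H_t+V_t+P_t+Z'_t$. Combining the last display with \eqref{eq:model} gives
\[
\omega_t\big(\Psi_t-\psi(y)\big)\le\Theta_t+5R_t(y-x_t)\qquad\text{for all }y\in\dom h .
\]
Taking $y=x_t$ shows $\Theta_t\ge0$. For $t\ge T/2$ we have $\omega_t\ge1-e^{-1}>1/2$, so $\Gamma_{R_t}(x_t)\le2\Theta_t$. Consequently,
\begin{equation}\label{eq:gap}
\E\,\Gamma_{R_{t^*}}(x_{t^*})\le\frac4T\sum_{t=1}^T\E\Theta_t .
\end{equation}

\medskip\noindent\emph{Step 5: bounding $V_t$ and $H_t$.} We have $\|x_t-x_{t-k}\|^2\le a^2k\sum_{j=t-k}^{t-1}\|u_j\|^2$ and $a^3\sum_kk^2\beta^k\le2$. Therefore
\begin{equation}\label{eq:V}
\sum_{t\le T}V_t\le2\rho\sum_{t<T}\|u_t\|^2\le4\sum_{t<T}R_t(u_t).
\end{equation}
Next, directly from the definitions,
\begin{align*}
H_{t+1}&=\beta\big[H_t+\omega_t(f(x_{t+1})-f(x_t))-a\ip{\bar m_t,u_t}\big]\\
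&=\beta\big[H_t+\omega_t(\Psi_{t+1}-\Psi_t)-aL_t(y_t)+a\ip{m_t-\bar m_t,u_t}\big].
\end{align*}
Let $J_t=\E[H_t+\omega_tP_t]$. Use \eqref{eq:desc}, then \eqref{eq:model} at $y_t$, and $\omega_{t+1}-\beta\omega_t=a$, to get
\[
J_{t+1}\le\beta J_t+\eta_t+a\,\E\big[P_t+P_{t+1}+Z'_t+3R_t(u_t)\big].
\]
Here $J_0=0$, $\E H_t\le J_t$, and the terms added to $\beta J_t$ are nonnegative. Unrolling the recursion and using \eqref{eq:Z} gives
\[
a\sum_{t\le T}\E H_t\le2\Xi+2a\sum_{t\le T}\E P_t+3a\sum_{t<T}\E R_t(u_t).
\]
Together with \eqref{eq:Z}, \eqref{eq:V} and \eqref{eq:sum}, this yields
\[
a\sum_{t=1}^T\E\Theta_t\le3\Xi+3a\sum_{t\le T}\E P_t+7a\sum_{t<T}\E R_t(u_t)\le28\Delta+31\Xi .
\]
Substituting into \eqref{eq:gap} proves the theorem.
\end{proof}

The error $\cE$ carries a factor $r$, whereas $\nabla R_t$ grows only logarithmically in $1/r$. The next corollary uses this to choose the parameters.

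\begin{cor}\label{cor:rate}
Suppose Assumptions \ref{a1}--\ref{a2} hold and $\E_\xi G_i(x,\xi)^2\le\sigma^2$ for all $i$ and $x\in\dom h$. Let $p\in[2,\infty]$ and $T\ge8$, and set
\[
K=\min\{p,2+\log d\},\qquad\Lambda=Kd^{2/p}\sigma^2 .
\]
Let $a$ be the point of $[2/T,1/4]$ nearest to $\sqrt{\rho\Delta/(\Lambda T)}$. Put $b=\sigma\sqrt{a/K}$, $B_i=b/a$ and $r_i=\Delta/(aTdb)$. Then
\begin{equation}\label{eq:rate}
\E\,S_p(x_{t^*})^2\lesssim\sqrt{\frac{\rho\Delta\Lambda}T}+\frac{\Lambda+\rho\Delta}T .
\end{equation}
In particular, if $\varepsilon^2\le\min\{\sigma^2,\rho\Delta\}$, then $O(\rho\Delta\Lambda\varepsilon^{-4})$ calls give $\E S_p(x_{t^*})^2\le\varepsilon^2$.
\end{cor}

\begin{proof}
Condition \eqref{eq:clip} holds because $\E(|G_i|-B_i)_+\le\sigma^2/B_i=aKB_i$.

Fix $t$ and $i$, and let $Y=\sum_{s=1}^t\beta^{t-s}g_{s,i}^2/B_i^2$. The $s$th summand lies in $[0,1]$ and has conditional mean at most $aK\beta^{t-s}$. Since $e^z\le1+2z$ on $[0,1]$, successive conditioning gives $\E e^Y\le e^{2K}$. As $\tau_{t,i}^2=b^2(3Y/K+16)\le16b^2e^{Y/K}$, we obtain
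\begin{equation}\label{eq:mom}
\E\tau_{t,i}^{2K}\le(4eb)^{2K}.
\end{equation}
In particular, $\cE\le4e\Delta/(aT)$.

Drop the index $t^*$ and write $\Gamma=\Gamma_R(x)$. Theorem \ref{thm:main} gives $\E\Gamma\lesssim\Delta/(aT)$. Take $\hat u$ from Lemma \ref{lem:env}(ii). Since $2\le K\le p$ and $\rho\|\hat u\|^2\le2\Gamma$,
\begin{equation}\label{eq:S}
S_p(x)^2\lesssim\|\nabla\Phi(\hat u)\|_K^2+\rho\Gamma .
\end{equation}
Let $s_i=\tau_i|\hat u_i|/(br_i)\ge|\hat u_i|/r_i$. Lemma \ref{lem:stab} gives $\sum_i\tau_i|\hat u_i|\le\Gamma+\ip{\tau,r}$, so $\E\sum_is_i\lesssim d$. Using $\log(1+s)\le2Ks^{1/(2K)}$, we find
\[
|\nabla_i\Phi(\hat u)|\le\tau_i\big(K+\log(1+s_i)\big)\le3K\tau_i(1+s_i)^{1/(2K)}.
\]
By Cauchy--Schwarz and \eqref{eq:mom},
\[
\E\|\nabla\Phi(\hat u)\|_K^K\le(3K)^K\Big(\sum_i\E\tau_i^{2K}\Big)^{1/2}\Big(d+\E\sum_is_i\Big)^{1/2}\lesssim(12eKb)^Kd .
\]
Jensen's inequality and $d^{2/K}\le e^2d^{2/p}$ now give $\E\|\nabla\Phi(\hat u)\|_K^2\lesssim K^2b^2d^{2/p}=a\Lambda$. By \eqref{eq:S},
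\[
\E S_p(x)^2\lesssim a\Lambda+\frac{\rho\Delta}{aT}.
\]
The choice of $a$ yields \eqref{eq:rate}.
\end{proof}

\begin{rem}
The hypothesis $\|G\|_\infty\le G_\infty$ of \cite{ntm} allows $\sigma=G_\infty$. The leading term of \eqref{eq:rate} is then of order $G_\infty\sqrt{\rho\Delta d/T}$ for $p=2$ and $G_\infty\sqrt{\rho\Delta(2+\log d)/T}$ for $p=\infty$. Neither a diameter nor a factor $\log T$ appears. The projected case is obtained by taking $h$ to be an indicator function.
\end{rem}

For bounded oracles, the method also adapts to the observed size of each coordinate.

\begin{cor}\label{cor:adapt}
Suppose Assumptions \ref{a1}--\ref{a2} hold and $|G_i|\le B_i$ for all $i$. Let $a\in[2/T,1/4]$, $r_i=\Delta/(dTB_i)$ and $K=\log\big(e+2dT\|B\|_\infty^2/(\rho\Delta)\big)$. Then there are $\hat u$ and $w\in\partial\psi(x_{t^*}+\hat u)$ with $\rho\,\E\|\hat u\|^2\lesssim\Delta/(aT)$ and
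\[
|w_i|\le22\Big(\sqrt{3aKv_{t^*,i}}+4aKB_i+\rho|\hat u_i|\Big)\qquad\text{for all }i .
\]
\end{cor}

\begin{proof}
Condition \eqref{eq:clip} is immediate, and $\tau_t\le2B$ gives $\cE\le2\Delta/T$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:env}(ii), with $w=-11\nabla R_{t^*}(\hat u)$. The inequality $\log(1+zz')\le\log(1+z)+z'$ for $z,z'\ge0$ gives
\[
\tau_i\log\big(1+e^K|\hat u_i|/r_i\big)\le\tau_i\log\big(1+e^K\tau_i/(\rho r_i)\big)+\rho|\hat u_i|\le2K\tau_i+\rho|\hat u_i| .
\]
The claim follows from \eqref{eq:R}.
\end{proof}

\begin{rem}
Suppose each sample has at most $k$ nonzero entries and $B_i=G_\infty$. The triangle inequality in $\ell_{p/2}$ gives $\|\sqrt{v_t}\|_p\le k^{1/p}G_\infty$. Hence
\[
\E S_p(x_{t^*})^2\lesssim aKk^{2/p}G_\infty^2+a^2K^2d^{2/p}G_\infty^2+\rho\Delta/(aT).
\]
For $a$ of order $T^{-1/2}$, the power of $d$ is confined to a lower-order term. The method does not need to know the supports.
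\end{rem}

\subsection{Zeroth-order entropic EMA-type method (\textsc{E-Zema})}

We now replace Assumption \ref{a2} by access to function values.

\begin{assum}\label{a3}
We have $f(x)=\E_\xi F(x,\xi)$, where each $F(\cdot,\xi)$ is $L$-Lipschitz on $\R^d$ in the Euclidean norm. We can draw i.i.d.\ samples $\xi$ and evaluate $F(\cdot,\xi)$ at two points.
\end{assum}

\textsc{E-Zema} is Algorithm \ref{alg} run with the symmetric two-point estimator (see \cite{ns,sh})
\[
G_\mu(x,\xi,\zeta)=\frac{F(x+\mu\zeta,\xi)-F(x-\mu\zeta,\xi)}{2\mu}\,\zeta,\qquad\zeta\sim N(0,I).
\]

\begin{thm}[\textbf{proximal \textsc{E-Zema}}]\label{thm:zo}
Suppose Assumptions \ref{a1} and \ref{a3} hold, and let $0<\mu\le\Delta/(TL\sqrt d)$. With the parameters of Corollary \ref{cor:rate} for $\sigma^2=7L^2$, the output of \textsc{E-Zema} satisfies \eqref{eq:rate} for the original objective $\psi$.
\end{thm}

\begin{proof}
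The function $f_\mu(x)=\E f(x+\mu\zeta)$ is an average of translates of $f$, so it is $\rho$-weakly convex. It satisfies $|f_\mu-f|\le\mu L\sqrt d\le\Delta/T$. Gaussian integration by parts gives $\E G_\mu=\nabla f_\mu$.

Write $G_\mu=Y\zeta$. For fixed $\xi$, the scalar $Y$ is an odd $L$-Lipschitz function of $\zeta$. Gaussian concentration gives $\PP(|Y|>Ls)\le2e^{-s^2/2}$, so $\E Y^4\le16L^4$. Hence $\E(Y\zeta_i)^2\le\sqrt{48}L^2\le\sigma^2$, and \eqref{eq:clip} and \eqref{eq:mom} hold as before.

Apply Theorem \ref{thm:main} to $f_\mu+h$, whose initial gap is at most $2\Delta$. Replacing $f_\mu$ by $f$ changes any envelope gap by at most $2\Delta/T$. Thus $\E\Gamma\lesssim\Delta/(aT)$ also holds for $\psi$. The rest of the proof of Corollary \ref{cor:rate} uses only this bound and \eqref{eq:mom}.
\end{proof}

\section{A matching lower bound}\label{sec:low}

Let $\mathcal D_p=d^{2/p}$ for $p<\infty$, and let $\mathcal D_\infty=\log d$.

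\begin{thm}[\textbf{lower bound}]\label{thm:low}
There is an absolute constant $c>0$ with the following property. Fix $p\in[2,\infty]$ and positive $\rho,\Delta,G_\infty,\varepsilon$ with $\varepsilon\le c\min\{G_\infty,\sqrt{\rho\Delta}\}$. For all sufficiently large $d$, there is a compact convex set $\cX\subset\R^d$ containing $x_0=0$ such that the following holds, with $h$ the indicator of $\cX$.

Consider any randomized algorithm that queries $G$ at
\[
T\le c\,\mathcal D_p\,\rho\Delta G_\infty^2\varepsilon^{-4}
\]
points of $\cX$, with a fresh sample each time, and returns $x\in\cX$. There are $f$ and $G$ satisfying Assumptions \ref{a1}--\ref{a2} and $\|G\|_\infty\le G_\infty$ for which $\PP(S_p(x)\ge2\varepsilon)\ge1/2$.
\end{thm}

As in \cite{acd}, the instance is a chain whose links must be discovered in order. Here each link has a hidden pair of coordinates and, for finite $p$, a hidden dense sign vector. All the nonconvexity lies in the hidden coordinates. The dense variables can therefore be rescaled without changing $\rho$, and this produces the factor $d^{2/p}$.

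\begin{proof}
Let $C\ge1$ be a sufficiently large absolute constant, and set
\[
\ell=\frac{28C\varepsilon}\rho,\quad\lambda=28\varepsilon\ell,\quad
N=\Big\lfloor\frac\Delta{23\lambda}\Big\rfloor,\quad
n=\Big\lfloor\frac d2\Big\rfloor,\quad n'=\Big\lfloor\frac d{4N}\Big\rfloor,\quad\nu=\ell n^{1/p-1}.
\]
For small $c$, we have $N\ge2$ and $N\gtrsim\rho\Delta/\varepsilon^2$. Asymptotic notation below refers to $d\to\infty$ with $p,\rho,\Delta,G_\infty,\varepsilon$ fixed.

\medskip\noindent\emph{Step 1: the instance.} Let $\cX$ be the product of $2N$ simplices $\{u\in\R^{n'}_+:\|u\|_1\le3\ell\}$ and one box $[-\nu,\nu]^n$. Any remaining coordinates are fixed at zero.

Assign two simplices to each $k=1,\dots,N$, and draw one coordinate uniformly from each of them. Call this pair $I_k=(i_k,j_k)$. Also draw a uniform sign vector $s^k\in\{\pm1\}^n$. All draws are independent. Put
\[
\theta_0=3,\qquad\theta_k(x)=\frac{\min\{x_{i_k},x_{j_k}\}}\ell,\qquad z_k(x)=\frac{\ip{s^k,x_{\rm box}}}{n\nu}.
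\]
On $\cX$ we have $\theta_k\in[0,3]$ and $z_k\in[-1,1]$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $9$ on $[2,\infty)$. Define
\begin{align*}
U_k&=\min\{\chi(\theta_{k-1}),\ 4+4z_k+\chi(\theta_k),\ 5+\theta_k\},\\
W_k&=\min\{\chi(\theta_k),\ 5+\theta_{k-1}\}+(\theta_k-\tfrac12)_+^2,\\
f&=-\lambda\sum_{k=1}^N(U_k+W_k).
\end{align*}
For $p=\infty$, omit the middle entry of $U_k$. On $\cX$ we have $0\le U_k$ and $0\le U_k+W_k\le23$, so the initial gap is at most $\Delta$.

If $\varphi$ is nondecreasing, then $-\varphi(\theta_k)=\max\{-\varphi(x_{i_k}/\ell),-\varphi(x_{j_k}/\ell)\}$. Each function of $\theta_k$ used above is nondecreasing with a Lipschitz derivative, and $z_k$ is linear. Hence $-U_k-W_k$ becomes convex after adding an absolute multiple of $\ell^{-2}$ times the sum of squares of the coordinates in $I_{k-1}$ and $I_k$. Each pair occurs in at most two links. So, for large $C$, the function $f$ is weakly convex with constant $C\lambda/\ell^2=\rho$.

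At a point $x$, select the first minimizing entry in every minimum, including those defining the $\theta_k$. This produces a differentiable minorant of $f$ that equals $f$ at $x$. Its gradient $g(x)$ therefore belongs to $\partial f(x)$; we call it the selected gradient. On $\cX$, its simplex entries have size $\lesssim\varepsilon$. Its box entries have size at most $112N\varepsilon n^{-1/p}$, and they vanish if $p=\infty$. For small $c$ and large $d$ we thus have $\|g(x)\|_\infty\le G_\infty/2$. The same bound holds for the truncated sums used below.

The oracle returns independent coordinates in $\{\pm G_\infty\}$ with mean vector $g(x)$.

\medskip\noindent\emph{Step 2: no small subgradients before the end of the chain.} We claim that
\begin{equation}\label{eq:nostat}
x\in\cX,\quad\theta_N(x)<2,\quad w\in\partial\psi(x)\qquad\Longrightarrow\qquad\|w\|_p\ge2\varepsilon .
\end{equation}
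Let $\zeta^k$ be the displacement that takes the two simplex blocks of link $k$ to the vertices indexed by $i_k$ and $j_k$. Then $\|\zeta^k\|_1\le12\ell$. Along $\zeta^k$, the variable $\theta_k$ increases at rate $3-\theta_k$, and no $U_j$ or $W_j$ decreases. There are three cases.
\begin{itemize}
\item[(a)] Some $\theta_k$ lies in $[1,2)$. Along $\zeta^k$, the term $(\theta_k-\frac12)_+^2$ increases at rate at least $1$.
\item[(b)] For some $k$, $\theta_k<1$ and $\theta_{k+1}\ge2$. Along $\zeta^k$, the term $W_{k+1}$ increases at rate at least $2$.
\item[(c)] Otherwise, there is $k$ with $\theta_0,\dots,\theta_{k-1}\ge2$ and $\theta_k,\dots,\theta_N<1$. Use $\zeta^k$, and for finite $p$ add the box displacement $\nu s^k-x_{\rm box}$. Every active entry of $U_k$ is less than $6$, so the first entry is inactive. The last entry increases at rate at least $2$. If the middle entry is active, then $z_k<1/2$, and it increases at rate $4(1-z_k)\ge2$. For $j<k$, the middle entry of $U_j$ is at least $9$ and stays inactive, so $U_j$ is constant. For $j>k$, we have $U_j(x)=0$, which is its minimum on $\cX$. No $W_j$ decreases.
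\end{itemize}
Let $p'$ be the exponent conjugate to $p$. In each case we have a feasible direction $\zeta$ with $f'(x;\zeta)\le-\lambda$ and
\[
\|\zeta\|_{p'}\le12\ell+2\nu n^{1-1/p}=14\ell .
\]
Since $\ip{w,\zeta}\le f'(x;\zeta)$, H\"older's inequality proves \eqref{eq:nostat}.

A point with $\theta_N\le1/2$ is at distance at least $3\ell/2\ge2\varepsilon/\rho$ from every point with $\theta_N\ge2$. Therefore
\begin{equation}\label{eq:far}
\theta_N(x)\le\tfrac12\qquad\Longrightarrow\qquad S_p(x)\ge2\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: the links are discovered slowly.} Set
\[
(H,A)=\begin{cases}\big(n/32,\ C\varepsilon n^{1/2-1/p}\big),&p<\infty,\\ \big(2\log(n'/6),\ C\varepsilon\big),&p=\infty,\end{cases}
\qquad M=\Big\lfloor\frac{HG_\infty^2}{4A^2}\Big\rfloor .
\]
Then $M\gtrsim\mathcal D_pG_\infty^2/\varepsilon^2$ and $M=O(\mathcal D_p)$. For small $c$ we have $T<NM$. Treat the output as one more query, pad the run to $NM$ queries, and split it into $N$ phases of length $M$.

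Call a query in phase $k$ \emph{early} if $\theta_j>1/2$ for some $j\ge k$, or if $p<\infty$ and $z_k\ge1/4$. By \eqref{eq:far}, it suffices to show that the probability of an early query is $o(1)$.

Define a \emph{truncated run} in which the oracle's mean in phase $k$ is the selected gradient of
\[
-\lambda\Big(\sum_{j<k}(U_j+W_j)+\widetilde U_k\Big),\qquad
\widetilde U_k=\begin{cases}\min\{\chi(\theta_{k-1}),\,4+4z_k\},&p<\infty,\\ U_k,&p=\infty.\end{cases}
\]
At a query that is not early, this mean equals $g(x)$. Indeed, the terms $W_j$ for $j\ge k$ and $U_j$ for $j>k$ have zero selected gradient. For finite $p$, the last entry of $U_k$ is inactive and $\chi$ vanishes near $\theta_k$. The true and truncated runs can thus be coupled to agree up to and including the first early query. We work with the truncated run.

A point of one simplex has at most six coordinates above $\ell/2$. So a query independent of $I_j$ has $\theta_j>1/2$ with probability at most $(6/n')^2$. Queries in phase $k$ are independent of $I_j$ for $j>k$, and also for $j=k$ when $p<\infty$. All these events together have probability at most $36N^2M/(n')^2=o(1)$.

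It remains to bound the event $E_k$ that some query in phase $k$ has $z_k\ge1/4$ (for $p<\infty$) or $\theta_k>1/2$ (for $p=\infty$). Let $\PP_0$ be the joint law of the hidden data and the truncated run through phase $k$, when $\widetilde U_k$ is deleted in that phase. Under $\PP_0$, the queries are independent of $(s^k,I_k)$. Hoeffding's inequality for finite $p$, and the preceding count for $p=\infty$, give
\[
\PP_0(E_k)\le Me^{-H}.
\]

Deleting $\widetilde U_k$ changes the oracle's mean from some $\mu$ to some $\mu^0$, where $\|\mu-\mu^0\|\le A$ and $\|\mu^0\|_\infty\le G_\infty/2$. Given the hidden data and the past, the likelihood ratio of one response has second moment under $\PP_0$ equal to
\[
\prod_i\Big(1+\frac{(\mu_i-\mu_i^0)^2}{G_\infty^2-(\mu_i^0)^2}\Big)\le\exp(2A^2/G_\infty^2).
\]
Successive conditioning over the $M$ responses and Cauchy--Schwarz give
\[
\PP(E_k)\le e^{MA^2/G_\infty^2}\,\PP_0(E_k)^{1/2}\le\sqrt M\,e^{-H/4}=o(1).
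\]
Since $N$ does not depend on $d$, the probability of an early query is $o(1)$. This probability is averaged over the hidden data, so some fixed choice of those data gives the required instance.
\end{proof}

\section{Conclusion}\label{sec:con}
For weakly convex composite problems with coordinatewise bounded stochastic subgradients, Corollary \ref{cor:rate} and Theorem \ref{thm:low} determine the high-dimensional oracle complexity of near-stationarity. For each fixed $p\in[2,\infty]$ it is $\Theta(\mathcal D_p\rho\Delta G_\infty^2\varepsilon^{-4})$, and an EMA-type method attains it. The upper bounds concern a modification of \textsc{Fema}, with momentum that approaches one as $T$ grows and parameters tuned to $\rho$, $\Delta$ and $\sigma$. We do not prove them for the original update, and we do not claim that the zeroth-order bounds are optimal.

\section*{Appendix}

\subsubsection*{Proof of Lemma \ref{lem:env}}
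(i) Let $\bar x$ be the minimizer defining $\psi_{1/(2\rho),Q}(x)$. The envelope gradient is $\bar w=2\rho Q(x-\bar x)$, and it belongs to $\partial\psi(\bar x)$. Taking $Q=I$ proves the first inequality.

For any $w\in\partial\psi(\hat x)$, two applications of \eqref{eq:wc} give $\ip{\bar w-w,\bar x-\hat x}\ge-\rho\|\bar x-\hat x\|_Q^2$. Substituting $\bar w=2\rho Q(x-\hat x)-2\rho Q(\bar x-\hat x)$ yields
\[
\rho\|\bar x-\hat x\|_Q\le2\rho\|x-\hat x\|_Q+\|w\|_{Q^{-1}} .
\]
Hence $\|\bar w\|_{Q^{-1}}\le6\rho\|x-\hat x\|_Q+2\|w\|_{Q^{-1}}$, which implies the second inequality.

(ii) Let $\hat u$ minimize the strongly convex function $\psi(x+u)+11R(u)$. Optimality gives the subgradient inclusion. The bound on $R(\hat u)$ follows from
\[
\psi(x+\hat u)+11R(\hat u)\le\psi(x)\le\psi(x+\hat u)+10R(\hat u)+\Gamma_R(x).
\]
This proves the lemma. \qed

\subsubsection*{Proof of Lemma \ref{lem:stab}}
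Work in one coordinate and put $\delta=re^{-K}$. With $W=|s|+\delta$, we have $\phi(s)=W\log(W/\delta)-W+\delta$ and $\phi''(s)=1/W$. The expression $KW-\phi(s)$ is largest at $W=r$, where it equals $r-\delta$. Thus
\begin{equation}\label{eq:fen}
K(|s|+\delta)\le\phi(s)+r ,
\end{equation}
which gives the first claim.

Let $\tau=\tau_t$, $\tau'=\kappa\tau_{t+1}$ and $z=\pm ag_{t+1}$. By \eqref{eq:R} and the update of $v_t$, we have $|z|\le\tau/4$ and
\[
(\tau')^2\ge\tau^2+\frac{3z^2}K\ge\Big(\tau+\frac{z^2}{K\tau}\Big)^2 .
\]
Hence $\tau'-\tau\ge z^2/(K\tau)\ge0$.

Now let $W=|u'|+\delta$ and $s=|u'-u|$. Between $u$ and $u'$ we have $\phi''\ge1/(W+s)$, so
\[
D:=\phi(u')-\phi(u)-\phi'(u)(u'-u)\ge\frac{s^2}{2(W+s)} .
\]
If $s\ge W$, then $\tau D\ge\tau s/4\ge|z|s$. If $s<W$, then $|z|s-\tau D\le|z|s-\tau s^2/(4W)\le z^2W/\tau$. In both cases, \eqref{eq:fen} gives
\[
-z(u'-u)-\tau D\le(\tau'-\tau)KW\le(\tau'-\tau)\big(\phi(u')+r\big).
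\]
Rearranging and summing over the coordinates proves \eqref{eq:stab}. Adding the inequality $\kappa\frac\rho2\|u'\|^2\ge\frac\rho2\|u\|^2+\rho\ip{u,u'-u}$ proves the version for $R_t$. \qed

\end{document}
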